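\documentclass[conference]{IEEEtran}
\usepackage{times,amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}

\newcommand*\R{\mathbb{R}}
\newcommand*\E{\mathbb{E}}
\newcommand*\eps{\varepsilon}
\newcommand*\dd{\mathrm{d}}
\newcommand*\Ind{\mathbf{1}}
\newcommand*\Fh{\hat F}
\newcommand*\K{\mathcal{K}}
\newcommand*\ip[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\erfc}{erfc}

\begin{document}

\title{The Exit Flux Is Asymptotically Exact at Small Risk\\ for Smooth Nonlinear Second-Order Systems\\ with Additive Noise and Regular Plans}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Risk-aware motion planners usually replace the probability of collision by a time-additive surrogate.
In continuous time, Frey, Steiner, and How proposed the flux of probability into the obstacles.
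This flux is an upper bound and does well in simulation, but its error was not quantified.
We show that it is asymptotically exact as the risk tends to zero.
We treat nonlinear, possibly partially-observable, second-order systems with bounded derivatives and nondegenerate additive Gaussian noise.
Obstacles are smooth, and the plan is nominally safe with a clearance that satisfies a regularity condition.
The horizon is bounded or, for a contracting closed loop, at most polynomial in the inverse risk.
In this setting the flux exceeds a small collision probability $F$ by a factor of at most $1+C/\log(1/F)$, and this rate is sharp.
Given uniform bounds on the data, $C$ does not depend on the noise level, the clearance, or the state dimension.
Planning with the flux over such plans therefore wastes a vanishing fraction of the risk budget.
We also identify the leading error and remove it with an explicit time-additive correction.
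Finally, we give conditions under which Gaussian marginals or a deterministic Laplace formula preserve asymptotic exactness, so that no sampling is needed.
\end{abstract}

\section{Introduction}

A robot that moves under uncertainty cannot be guaranteed to miss every obstacle, so planners bound the probability that it hits one.
This probability couples all times in the horizon.
``Direct'' methods replace it by a sum with one term per instant, which can be differentiated and passed to dynamic programming.
The price of this convenience is conservatism, and the basic question is how high the price must be.

Frey, Steiner, and How \cite{frey} proposed the direct estimate \texttt{ival\_safe}, which adds up the probability mass leaving the safe set in each time interval.
They proved that their piecewise-linear approximation of the path loses nothing in the limit.
Their estimate takes a second step, however: it drops the conditioning on earlier survival, which they call \emph{anthropic}.
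The accuracy of that step was supported only by simulation.
This paper proves that the step is harmless at small risk and determines its error.

We consider a closed-loop state $x=(p,v,z)\in\R^n$, with position and velocity $p,v\in\R^d$, that evolves on $[0,T]$, $T\ge1$, by
\begin{equation}\label{eq:dyn}
\begin{aligned}
 \dd x&=f(t,x)\,\dd t+\eps\,G(t)\,\dd w,\\
 x(0)&=\bar x_0+\eps\,G_0\zeta .
\end{aligned}
\end{equation}
Here $w$ is a standard Brownian motion, $\zeta$ is an independent standard normal vector, and $0<\eps\le1$.
The block $z$ holds all other states, including those of an estimator and controller, and $w$ includes the measurement noise.
The plan is absorbed into $f$.
The \emph{nominal} trajectory $\bar x=(\bar p,\bar v,\bar z)$ is the solution with $\eps=0$.
Subscripts $p$ and $v$ denote blocks of rows.
All assumptions are stated with one constant $c\ge d$.

\begin{assumption}[Second-order dynamics]\label{as:dyn}
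We have $f_p=v$ and $G_p=0$.
The matrix $G_vG_v^\top$ and the $(p,v)$ block of $G_0G_0^\top$ are at least $I/c$.
The Frobenius norms of $G$, $\dot G$, and $G_0$ are at most $c$.
The map $f$ is $C^3$, the operator norms of $Df$, $D^2f$, $D^3f$, and $\partial_tDf$ are at most $c$, and $|f|,|\partial_tf|\le c$ along $\bar x$.
Here $Df$ is the derivative in $x$.
\end{assumption}

\begin{assumption}[Contraction]\label{as:stab}
For every continuous curve $x(\cdot)$, the transition matrix of $Df(t,x(t))$ satisfies $\|U(t,s)\|\le c\,e^{-(t-s)/c}$ for $0\le s\le t\le T$.
\end{assumption}

On a bounded horizon, Assumption \ref{as:stab} follows from Assumption \ref{as:dyn} by enlarging $c$, so no stability is needed there.

\begin{assumption}[Smooth obstacles, safe plan]\label{as:obs}
The safe set is $\{g(p)\le0\}$, where $g$ is $C^4$, its derivatives of orders one to four are bounded by $c$, and $|\nabla g|=1$ on $\{|g|\le1/c\}$.
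The \emph{clearance} $r=\min_t\operatorname{dist}(\bar p(t),\{g\ge0\})$ lies in $(0,c]$.
\end{assumption}

Thus $g$ is the signed distance near the boundary.
There may be any number of obstacles, convex or not.
Write $y(t)=g(p(t))$ and $\bar y(t)=g(\bar p(t))$.

\begin{assumption}[Regular plan]\label{as:plan}
On $[0,T]$,
\[ |\bar y'''|\le c\,(|\bar y|+|\bar y'|+|\bar y''|). \]
\end{assumption}

After enlarging $c$, this is automatic when $r\ge1/c$.
It also allows arbitrarily close passes with $|\bar y''|\ge1/c$, and motion along a wall at constant distance.
Section \ref{s:examples} shows that it cannot simply be dropped.

Throughout, $C$ and the constants in $O(\cdot)$ depend only on $c$, and $C$ may change from line to line.
The collision probability and the \emph{margin} are
\begin{equation}
 F=P\big(y(t)>0\text{ for some }t\in[0,T]\big),\qquad \mu=r/\eps .
\end{equation}
The planning problem is to minimize a cost subject to $F\le\Delta$.

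Section \ref{s:related} reviews earlier work.
Section \ref{s:main} states the main result: the limit of \texttt{ival\_safe} determines $F$ up to a relative error $O(\mu^{-2})$.
No assumption is made on the most likely collision path, which may be non-unique or degenerate.
Section \ref{s:second} gives a time-additive correction with error $O(\mu^{-3})$.
Section \ref{s:compute} treats evaluation without sampling, and Section \ref{s:examples} shows sharpness.
All proofs are in the Appendix.

\section{Related Work}\label{s:related}

\subsection{Direct Risk Estimates}
Boole's inequality over timesteps gives a time-additive bound \cite{blackmore,ono}, and Gaussian truncation tries to account for earlier survival \cite{patil}.
Both can be wrong by large factors \cite{janson}.
Continuous-time upper bounds based on the reflection principle appear in \cite{ariu,tanaka}.
The flux into an obstacle is used in \cite{frey} and, for road vehicles, in \cite{altendorfer}.
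To our knowledge, no earlier direct estimate has a vanishing relative-error guarantee for nonlinear systems such as (\ref{eq:dyn}).

\subsection{Level Crossings}
The flux is Rice's expected number of upcrossings \cite{rice}.
For Gaussian processes, its accuracy at high levels and the Poisson approximation of the crossings are classical \cite{llr,piterbarg,aw,tta}.
Those proofs use Gaussian formulas for the joint law at two or more times, which are not available here.
In chemical physics the flux is the transition-state rate, and correcting it for recrossings is a standard idea \cite{hanggi}.
Our correction uses the known return probability of integrated Brownian motion with drift \cite{atkinson,burkhardt}, which builds on McKean's work \cite{mckean}.

\subsection{Small-Noise Asymptotics}
Large deviations give only the leading order of $\log F$ \cite{fw}.
Prefactors come from Laplace's method around nondegenerate optimal paths \cite{benarous,dfjv,grafke}, as do asymptotic crossing rates in structural reliability \cite{breitung}.
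Theorem \ref{th:compute}(b) follows that method.
Sharp exit and transition times are known for certain time-homogeneous diffusions, including non-Gibbsian elliptic ones \cite{lmn} and Langevin dynamics in a double well \cite{lee}.
Our systems are time-varying, degenerate, and non-Gibbsian, and our bounds are uniform as the clearance shrinks.
We compare $F$ with the flux directly, without computing either.

\section{How Conservative Is the Exit Flux?}\label{s:main}

Note that $\dot y=\nabla g(p)\cdot v$.
A zero of $y$ is an \emph{exit} if $\dot y>0$ and a \emph{re-entry} if $\dot y<0$.
Let $b_t(s)$ be the density of $(y(t),\dot y(t))$ at $(0,s)$.
The \emph{exit flux} is
\begin{equation}\label{eq:flux}
 \Fh=P(y(0)>0)+\int_0^T\!\!\int_0^\infty s\,b_t(s)\,\dd s\,\dd t .
\end{equation}
It is time-additive and uses only one-time marginals.
The following is Rice's formula in our setting.

\begin{proposition}\label{pr:rice}
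Let $N$ be the number of exits, plus one if $y(0)>0$.
Then $F\le\E N=\Fh<\infty$.
As the mesh of a partition $\{t_k\}$ with steps $\delta_k$ tends to zero, the \texttt{ival\_safe} estimate
\[
 P(y(0)>0)+\sum_kP\big(y(t_k)\le0<y(t_k)+\delta_k\dot y(t_k)\big)
\]
converges to $\Fh$.
\end{proposition}

The flux counts a trajectory once for each exit.
Our main result says that this overcounting has little effect.

\begin{theorem}\label{th:main}
Let Assumptions \ref{as:dyn}--\ref{as:plan} hold, with $\mu\ge C$ and $T\le e^{c\mu^2}$.
Then
\begin{equation}
 F=\big(1-e^{-\Fh}\big)\big(1+O(\mu^{-2})\big).
\end{equation}
\end{theorem}

This covers long missions on which $F$ is not small.
For small $F$ it can be restated without the margin.

\begin{corollary}\label{co:ratio}
Let Assumptions \ref{as:dyn}--\ref{as:plan} hold, with $F\le1/C$ and $T\le F^{-c}$.
Then
\begin{equation}\label{eq:ratio}
 F\le\Fh\le\Big(1+\frac{C}{\log(1/F)}\Big)F .
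\end{equation}
\end{corollary}

\begin{corollary}\label{co:plan}
Consider any cost on any family of plans that satisfy Assumptions \ref{as:dyn}--\ref{as:plan} with a common $c$.
Let $\Delta\le1/C$ and $T\le\Delta^{-c}$.
A plan that minimizes the cost subject to $\Fh\le\Delta$ has $F\le\Delta$.
It costs no more than any plan in the family with
\[ F\le\Delta\big/\big(1+C/\log(1/\Delta)\big). \]
\end{corollary}

\subsection*{Why Collisions Are Rarely Counted Twice}
The proof has two parts.
First, suppose a noise sample causes collisions at two separated times.
The two sensitivities of $y$ to the noise are linearly independent, so their span contains a direction orthogonal to the sample.
Moving in that direction costs no likelihood to first order, but it deepens one of the collisions.
By Gaussian isoperimetry, deep collisions are exponentially rarer than shallow ones, so such samples are negligible.
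The same argument shows that at a slow crossing the robot accelerates away from the obstacle at a rate at least $r/C$.

Second, under this acceleration a re-entry is likely to be followed by a quick exit only if its normal speed is $O(\eps/\mu)$.
The density of the speed cannot concentrate on a scale finer than $\eps$, and crossings are weighted by speed.
Such re-entries are therefore a fraction $O(\mu^{-2})$ of all crossings.

\section{A Time-Additive Correction}\label{s:second}

Since the overcounting is local in time, it can be corrected locally.
Define the normal acceleration, the normal noise intensity, and a dimensionless speed by
\begin{equation}\label{eq:nu}
\begin{gathered}
 a=\nabla g(p)\cdot f_v(t,x)+D^2g(p)[v,v],\\
 \sigma=|G_v^\top\nabla g(p)|,\qquad \nu=\frac{|a\,\dot y|}{\eps^2\sigma^2}.
\end{gathered}
\end{equation}
We use the following published result \cite{burkhardt}; see also \cite{atkinson}.
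If $B$ is a standard Brownian motion and $\nu>0$, then $\nu s+s^2/2+\int_0^sB$ vanishes for some $s>0$ with probability
\begin{equation}\label{eq:psi}
 \psi(\nu)=\erfc\sqrt{3\nu}.
\end{equation}
(In \cite{burkhardt} the noise has variance rate $2$, and $\nu$ is half the initial speed.)
Subtracting the slow re-entries with this weight gives
\begin{equation}\label{eq:F2}
 \Fh_2=\Fh-\int_0^T\!\!\int_{-\eps}^0|s|\,b_t(s)\,\E_{t,s}[\psi(\nu)]\,\dd s\,\dd t,
\end{equation}
where $\E_{t,s}$ conditions on $y(t)=0$ and $\dot y(t)=s$.
This estimate is still time-additive and still uses only one-time marginals of $x$.
Unlike $\Fh$, it is not claimed to be an upper bound.

\begin{theorem}\label{th:second}
Under the hypotheses of Theorem \ref{th:main},
\begin{equation}
 F=\big(1-e^{-\Fh_2}\big)\big(1+O(\mu^{-3})\big).
\end{equation}
\end{theorem}

To this order, the effect of past survival is thus captured by one function $\psi$, the same for every system in the class.

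\section{Computing $\Fh$}\label{s:compute}

The marginals of a nonlinear system are rarely explicit.
We analyze two deterministic substitutes.

The first is the choice made in \cite{frey}.
Linearize $f$ about $\bar x$, keep $g$, and let $\Fh^{\rm lin}$ and $\Fh_2^{\rm lin}$ be (\ref{eq:flux}) and (\ref{eq:F2}) for the resulting Gaussian system.

The second expands about the most likely way to touch the boundary at each time.
Replace $(\zeta,\dot w)$ by a deterministic disturbance $h$, with its Euclidean and $L^2$ norm.
Let $h_t$ minimize $|h|$ subject to $y(t)=0$, and let $\mathsf P$ project onto $h_t^\perp$.
With all quantities evaluated at $h_t$, and derivatives taken in $h$, put
\begin{gather*}
 \beta=|h_t|,\qquad Q=\frac{\beta}{|Dy(t)|}\,\mathsf P\,D^2y(t)\,\mathsf P,\qquad \hat v=\dot y(t),\\
 m=\mathsf P\,D\dot y(t),\qquad \hat s^2=\ip{m}{(I-Q)^{-1}m}.
\end{gather*}
With $\varphi$ and $\Phi$ the standard normal density and distribution function, define
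\begin{equation}\label{eq:laplace}
 \tilde J(t)=\frac{\varphi(\beta)\,\big[\hat s\,\varphi(\hat v/\hat s)+\hat v\,\Phi(\hat v/\hat s)\big]}{|Dy(t)|\,\sqrt{\det(I-Q)}} .
\end{equation}
Finding $h_t$ is a deterministic optimal control problem, and determinants of this kind are computed by Riccati equations \cite{grafke}.

\begin{theorem}\label{th:compute}
Assume the hypotheses of Theorem \ref{th:main}.

(a) If $\eps\mu^3\le1/C$, then
\begin{align*}
 F&=\big(1-e^{-\Fh^{\rm lin}}\big)\big(1+O(\mu^{-2}+\eps\mu^3)\big)\\
  &=\big(1-e^{-\Fh_2^{\rm lin}}\big)\big(1+O(\mu^{-3}+\eps\mu^3)\big).
\end{align*}

(b) There is $C'=C'(c)$ such that, if $r\le1/C$, then (\ref{eq:laplace}) is well defined on $\mathcal T=\{t:|\bar y(t)|\le C'r\}$, and $\tilde F=P(y(0)>0)+\int_{\mathcal T}\tilde J\,\dd t$ satisfies
\[ F=\big(1-e^{-\tilde F}\big)\big(1+O(\mu^{-2}+\eps)\big). \]
\end{theorem}

Part (a) justifies Gaussian marginals when the noise is small and the margin is moderate.
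Part (b) needs a small clearance but places no upper limit on the margin.

\section{Two Examples}\label{s:examples}

\emph{The rate is sharp.}
Let $d=1$, $T=1$, $g(p)=p-r$, and
\[ \dd v=-(p+v)\,\dd t+\eps\sqrt2\,\dd w, \]
started from the stationary law $\mathcal N(0,\eps^2I)$.
Then
\[ \Fh=1-\Phi(\mu)+\frac{e^{-\mu^2/2}}{2\pi}. \]
At a re-entry with speed $s$ we have $\nu=(r-s)s/(2\eps^2)$.
Since $\int_0^\infty\nu\psi(\nu)\,\dd\nu=1/24$,
\[ \Fh-\Fh_2=\frac{e^{-\mu^2/2}}{2\pi}\Big(\frac1{6\mu^2}+O(\mu^{-4})\Big). \]
Theorem \ref{th:second} gives $F/\Fh=1-1/(6\mu^2)+O(\mu^{-3})$.
As $\log(1/F)\sim\mu^2/2$, the rates in Theorem \ref{th:main} and Corollary \ref{co:ratio} cannot be improved.

\emph{The plan must be regular.}
Add a feedforward force and shift the initial mean so that $\bar p(t)=\eps\sin(\eps^{-1/3}t)$, and put the wall at $(\mu+1)\eps$.
Assumptions \ref{as:dyn}--\ref{as:obs} hold uniformly as $\eps\to0$ with $\mu$ fixed, and $F\le Ce^{-\mu^2/C}$.
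Yet $\Fh\ge\varphi(\mu+2)\,\eps^{-1/3}/C\to\infty$.

\section{Conclusion}

For the systems studied here, time-additivity costs almost nothing at small risk.
The exit flux has relative error at most of order $1/\log(1/F)$, this order is attained, and the leading error has an explicit local form.
The constants are not numerical, so the theorems do not certify the relative error at a particular $\Delta$.
State-dependent noise, obstacles with corners, and nonsmooth feedback are not covered and are natural next steps.

\appendix

Assumptions \ref{as:dyn}--\ref{as:plan} hold throughout.

\subsection{The Noise Space}

We identify an outcome with the path $\omega(t)=G_0\zeta+\int_0^tG\,\dd w$, and set $\omega(s)=0$ for $s<0$.
Then $x=\bar x_0+\int f+\eps\omega$ is solved path by path.
Let $H$ be the Cameron--Martin space of $\omega$, with norm $|\cdot|$, and work on its closure in the uniform norm.
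A continuous linear functional of $\omega$ is identified with an element $k\in H$ and written $\ip k\omega$.
For a set $E$, let $E^+=E+\{k\in H:|k|\le1\}$.

Besides the Cameron--Martin formula, we use three standard facts \cite{ledoux,bogachev}.
\begin{itemize}
\item \emph{Isoperimetry.} If $P(E)=\Phi(\beta)$, the $H$-neighborhood of $E$ of radius $s$ has probability at least $\Phi(\beta+s)$.
\item \emph{Concentration.} A function that is $\eta$-Lipschitz along $H$ exceeds its mean by $s$ with probability at most $e^{-s^2/2\eta^2}$.
\item \emph{Sudakov's inequality.} If $\E\sup_{k\in\K}\ip k\omega\le L$, then $\K$ has an $\eta$-net in $H$ with at most $\exp(CL^2/\eta^2)$ points.
\end{itemize}

Define a local norm and its dual ball by
\begin{gather*}
 \|\omega\|_t=\sup_{-1\le s\le T}\frac{|\omega(s)-\omega(t)|}{1+|s-t|},\\
 \K_t=\{k:|\ip k\omega|\le\|\omega\|_t\text{ for all }\omega\}.
\end{gather*}
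Then $\|\omega\|_s\le2(1+|s-t|)\|\omega\|_t$ and $\|k\|_t\le C|k|$.
Doob's inequality on dyadic ranges of $|s-t|$, with the Frobenius bounds, gives $\E\|\omega\|_t\le C$.
Hence
\begin{equation}\label{eq:tail}
 P(\|\omega\|_t>\rho)\le Ce^{-\rho^2/C}.
\end{equation}

\begin{lemma}\label{le:smooth}
For $j=1,2,3$ and every $\omega$,
\[ |D^jx(t)[k_1,\dots,k_j]|\le C\eps^j\,\|k_1\|_t\cdots\|k_j\|_t . \]
The same bounds hold for $y(t)$, and for $\dot y(t)$ where $\|\omega\|_t\le C\mu$.
Each of $|x-\bar x|$, $|y-\bar y|$, $|\dot y-\bar y'|$ at time $t$ is at most $C\eps\|\omega\|_t$.
\end{lemma}
\begin{IEEEproof}
Variation of constants and integration by parts show that $Dx(t)[k]/\eps$ equals
\[ U(t,0)k(t)+\int_0^tU(t,s)\,Df\,\big(k(s)-k(t)\big)\,\dd s . \]
This gives $j=1$.
Higher derivatives are integrals of $U(t,s)$ against $D^2f$ or $D^3f$ applied to lower derivatives at time $s$.
The decay of $U$ absorbs the factors $(1+t-s)^j$.
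The rest follows from the chain rule, integration from $0$ to $\omega$, and $|\bar v|\le c$.
\end{IEEEproof}

We write $n_t=n_t(\omega)=Dy(t)/\eps$, so that $n_t\in C\K_t$.

Divide $[0,T]$ into closed cells $I_i=[t_i,t_{i+1}]$ of equal length $\ell\in[\tau_0/2,\tau_0]$, where $\tau_0$ is a small constant.
Abbreviate $\|\cdot\|_{t_i}$ and $\K_{t_i}$ to $\|\cdot\|_i$ and $\K_i$.

\begin{lemma}\label{le:coord}
For each $i$ there is a $2d$-dimensional space $V_i\subset H$, with an orthonormal basis in $C\K_i$, such that the following holds.
Decompose $\omega=\xi+\omega'$ orthogonally, with $\xi\in V_i$.
For every $\omega'$ and $t\in I_i$, the map $\Xi:\xi\mapsto(p(t),v(t))/\eps$ is a diffeomorphism onto $\R^{2d}$, and
\[ \|D\Xi\|\le C,\qquad\|(D\Xi)^{-1}\|\le C,\qquad\|D^2\Xi\|\le C\eps . \]
In particular, $|n_t|\ge1/C$ whenever $|y(t)|\le1/c$.
\end{lemma}
\begin{IEEEproof}
If $t_i\ge\tau_0$, let $V_i$ consist of the disturbances
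\[ G_v^\top(G_vG_v^\top)^{-1}\big(\alpha_1+\alpha_2(t_i-s)/\tau_0\big),\quad s\in[t_i-\tau_0,t_i], \]
with $\alpha_1,\alpha_2\in\R^d$.
Integration by parts puts the unit vectors of $V_i$ in $C\K_i$.
Let $\theta=(t-t_i)/\tau_0\in[0,1]$.
The linearized response of the state up to time $t$ is $O(\eps\tau_0|\alpha|)$, so
\begin{align*}
 \frac{Dv(t)}{\eps\tau_0}&=\alpha_1+\frac{\alpha_2}2+O(\tau_0|\alpha|),\\
 \frac{Dp(t)}{\eps\tau_0^2}&=\frac{\alpha_1}2+\frac{\alpha_2}3+\theta\Big(\alpha_1+\frac{\alpha_2}2\Big)+O(\tau_0|\alpha|).
\end{align*}
The leading matrix does not depend on $\omega$ and has a bounded inverse.
For small $\tau_0$, the rescaled map is a small Lipschitz perturbation of it, hence a global diffeomorphism.
If $t_i<\tau_0$, use the initial disturbances $G_0^\top\alpha$ with $\alpha\in\R^{2d}\times\{0\}$.
The Jacobian is then the $(p,v)$ block of $G_0G_0^\top$ plus $O(\tau_0)$.
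The upper bounds come from Lemma \ref{le:smooth}.
\end{IEEEproof}

Given $\omega'$, the pair $(p(t),v(t))$ therefore has a density $q$ within a constant factor of $\eps^{-2d}e^{-|\xi|^2/2}$.
As a function of $\Xi$, the quantity $|\xi|^2$ has gradient $O(|\xi|)$ and Hessian $O(1+\eps|\xi|)$.
For a displacement $e\in\R^{2d}$ and $\rho\ge1$, it follows that
\begin{equation}\label{eq:Q1}
 q\le Cq(\cdot+e)\quad\text{if }|\xi|\le C\rho,\ |e|\le\eps/\rho .
\end{equation}
Since $\eps\mu\le c$, it also follows that for $|\xi|\le C\mu$ and $|e|\le3\eps$,
\begin{equation}\label{eq:Q2}
 q\le C\big(q(\cdot+e)+q(\cdot-e)\big).
\end{equation}

\subsection{Counting Crossings}

For every Borel function $\Theta\ge0$,
\begin{multline}\label{eq:rice}
 \E\sum_{t\in I_i:\,y(t)=0}\Theta(t,\omega)\\
 =\int_{I_i}\E_{\omega'}\!\int_{g=0}\int_{\R^d}\Theta\,|\nabla g\cdot v|\,q\;\dd v\,\dd S(p)\,\dd t .
\end{multline}
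To see this, fix $\omega'$.
The function $y$ is $C^1$ in $(t,\xi)$, and $\nabla_\xi y\ne0$ on its zero set, which is thus a $C^1$ hypersurface.
Apply the area formula to its projection onto $\xi$ and the coarea formula to its projection onto $t$.
The result is an integral over the time slices with weight $|\dot y|/|\nabla_\xi y|$.
Changing variables by $\Xi$ gives (\ref{eq:rice}).

Let $Z_i$ be the number of zeros of $y$ in $I_i$.

\begin{lemma}\label{le:count}
If $\rho\ge1$ and $E\subset\{\|\omega\|_i\le\rho\}$ is Borel, then $\E[Z_i;E]\le C\rho^2P(E^+)$.
Consequently $\E[Z_i;\|\omega\|_i>\rho]\le Ce^{-\rho^2/C}$.
\end{lemma}
\begin{IEEEproof}
At a zero with $\omega\in E$ we have $|\bar y|\le C\eps\rho$, $|\dot y|\le|\bar y'|+C\eps\rho$, and $|\xi|\le C\rho$.
Move $p$ along the normal by at most $\eps/(C\rho)$.
This moves $\xi$ by at most $1$, so the new outcome lies in $E^+$.
Normal coordinates have Jacobian between $1/C$ and $C$.
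Averaging (\ref{eq:Q1}) over the move gives
\[ \E_{\omega'}\!\iint\Ind_E\,q\;\dd v\,\dd S\le C(\rho/\eps)P(E^+). \]
By (\ref{eq:rice}), it remains to show that
\[ \int_{I_i}|\bar y'|\,\Ind\{|\bar y|\le C\eps\rho\}\,\dd t\le C\eps\rho . \]
By Assumption \ref{as:plan}, on any interval of length $1/C$ one of $|\bar y|,|\bar y'|,|\bar y''|$ stays comparable to the sum of the three.
If it is $|\bar y|$, then $|\bar y'|\le C|\bar y|$.
Otherwise $\bar y$ has at most two monotone pieces there.
Either case gives the bound.
For the last claim, sum over dyadic shells and use (\ref{eq:tail}).
\end{IEEEproof}

\medskip\noindent\textbf{Proposition \ref{pr:rice}}
\begin{IEEEproof}
By Lemma \ref{le:count} and (\ref{eq:rice}), almost surely $y$ has finitely many zeros and $\dot y\ne0$ at each.
None is a cell endpoint.
So a collision occurs exactly when $N\ge1$, and (\ref{eq:rice}) gives $\E N=\Fh$.

The unconditional density $\E_{\omega'}q$ is continuous in $(t,p,v)$ by dominated convergence.
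It has Gaussian tails, by (\ref{eq:tail}) and $|x-\bar x|\le C\eps(|\xi|+\|\omega'\|_i)$.
In normal coordinates, it follows that $\delta^{-1}P(y\le0<y+\delta\dot y)$ converges uniformly in $t$ to the continuous function $\int_0^\infty sb_t(s)\,\dd s$.
The Riemann sums therefore converge.
\end{IEEEproof}

Put
\begin{gather*}
 S_i=\max_{I_i}y/\eps,\qquad A_i=\{S_i\ge0\},\\
 \pi_i=P(A_i),\qquad\Pi=\sum\nolimits_i\pi_i\ge F .
\end{gather*}
Each $S_i$ is $C$-Lipschitz along $H$.
For every $\mu$ and $T$,
\begin{equation}\label{eq:size}
 \pi_i\le Ce^{-\mu^2/C},\qquad F\ge e^{-C(1+\mu^2)}.
\end{equation}
The first bound follows from $\bar y\le-r/c^2$, Lemma \ref{le:smooth}, and (\ref{eq:tail}).
For the second, take a time of minimal clearance.
With probability at least $1/2$ we have $\|\omega'\|_i\le C$.
By Lemma \ref{le:coord}, the $\xi$ that cause a collision then include a ball of radius $1/C$ within distance $C(1+\mu)$ of the origin.

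\emph{From now on $T\le e^{c\mu^2}$ and $\mu$ is sufficiently large.}
Put $\pi_*=e^{-\mu^2}F/T$, so that $\pi_*\ge e^{-C\mu^2}$.
Fix $\Lambda=\Lambda(c)$ such that
\begin{equation}\label{eq:Lambda}
 \E\big[1+Z_i;\ \|\omega\|_i>\Lambda\mu/2\big]\le\pi_* .
\end{equation}
Fix $C_0$ such that $|x(t)-\bar x(t)|\le C_0r$ whenever $t\in I_i$ and $\|\omega\|_i\le\Lambda\mu$.
Call a quantity \emph{negligible} if it is $O(e^{-\mu^2/C}\Pi)$.
Thus $\sum_i\pi_*$ is negligible, and multiplying by a fixed power of $\mu$ preserves negligibility.

\begin{lemma}\label{le:level}
There is a constant $C_1$ such that, for all $s\ge0$,
\begin{equation}\label{eq:deep}
 P(S_i\ge s\mu)\le\pi_i\,e^{-s\mu^2/C_1}.
\end{equation}
For $0\le s\le1/(C\mu)$,
\begin{equation}\label{eq:level}
 P\big(|S_i|\le s,\ \|\omega\|_i\le\Lambda\mu\big)\le C\mu s\,\pi_i .
\end{equation}
\end{lemma}
\begin{IEEEproof}
Write $\pi_i=1-\Phi(\beta)$, where $\beta\ge\mu/C$ by (\ref{eq:size}).
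Isoperimetry applied to $\{S_i<0\}$ bounds the left side of (\ref{eq:deep}) by $1-\Phi(\beta+s\mu/C)\le\pi_ie^{-\beta s\mu/C}$.

Suppose $|S_i(\omega)|\le s$, with the maximum attained at $t$.
By Lemma \ref{le:coord}, one of the $4d$ signed basis vectors $k$ of $V_i$ has $\ip{n_t}k\ge1/C$.
As $\eps\le c/\mu$ is small, Lemma \ref{le:smooth} gives
\[ S_i(\omega+\theta k)\ge-s+\theta/C\quad(0\le\theta\le1). \]
Let $E_k$ be the set of $\omega$ with $|S_i|\le s$ that satisfy this.
Cut each line parallel to $k$ into segments of length $1/\mu$.
A segment meets $E_k$ in a set of length at most $Cs$.
If it meets $E_k$ at all, the segment two steps ahead lies in $A_i$.
If it also meets $\{\|\omega\|_i\le\Lambda\mu\}$, the Gaussian density varies by a bounded factor over the three segments.
Summing over segments, lines, and $k$ gives (\ref{eq:level}).
\end{IEEEproof}

Let $K(t)=\int|s|\,b_t(s)\,\dd s$.
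There are at most $2N$ zeros, so $\int_0^TK\le2\Fh$.

\begin{lemma}\label{le:slow}
Let $\chi\ge0$ be Borel.
Sum $\chi(t,|\dot y(t)|)$ over all $i$ and all zeros $t\in I_i$ with $|\dot y(t)|\le\eps$ and $\|\omega\|_i\le\Lambda\mu$.
The expectation of this sum is at most
\[ \frac C{\eps^2}\int_0^T\min\{K(t),\mu F\}\int_0^\eps s\,\chi(t,s)\,\dd s\,\dd t . \]
\end{lemma}
\begin{IEEEproof}
Fix $t$ and $|s|\le\eps$.
Apply (\ref{eq:Q2}) with $e=(0,\theta\nabla g(p))$ and average over $\theta\in[2\eps,3\eps]$.
The part of $b_t(s)$ coming from $\|\omega\|_i\le\Lambda\mu$ is then at most $C/\eps$ times
\[ \E_{\omega'}\!\iint\Ind\{|\nabla g\cdot v|\ge\eps,\ |\xi|\le C\mu\}\,q\;\dd v\,\dd S . \]
This expression is at most $K(t)/\eps$.
Moving $p$ into the obstacle by at most $\eps/\mu$ and using (\ref{eq:Q1}), it is also at most $C(\mu/\eps)P(y(t)>0)\le C\mu F/\eps$.
Now apply (\ref{eq:rice}).
\end{IEEEproof}

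\subsection{The Shape of a Collision}

The next lemma is the main tool.
Given $L\ge1$, call $\omega$ \emph{improvable at $i$} if there are $t\in I_i$, an index $j$ with $|j-i|\le4\mu^3$, and a unit vector $k\in L(\K_i+\K_j)$ such that
\begin{equation}\label{eq:improv}
 \ip k\omega=0,\quad\alpha:=\ip{n_t}k\ge\frac1L,\quad y(t)\ge-\kappa_1\alpha^2r .
\end{equation}
The constant $\kappa_1>0$ is chosen in the proof and does not depend on $L$.

\begin{lemma}\label{le:improv}
There is $C_L$, depending on $c$ and $L$, such that for $\mu\ge C_L$ the outcomes improvable at $i$ lie in a Borel set $E_i$ with
\[ P(E_i^+)\le e^{-\mu^2/C_L}\pi_i+C\mu^3\pi_* . \]
\end{lemma}
\begin{IEEEproof}
Fix $j$ and let $\K=L(\K_i+\K_j)$.
Given (\ref{eq:improv}), put $h=\alpha k/C_2$, where $C_2=C_2(c)$ is large, and take $\kappa_1=1/(4C_2)$.
Then $h\in\K$ and $|h|\ge h_0:=1/(LC_2)$.
By Lemma \ref{le:smooth} and $\eps\mu=r\le c$,
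\[ \frac{y(t;\omega+\mu h)}r\ge-\kappa_1\alpha^2+\frac{\alpha^2}{C_2}-\frac{C\alpha^2}{C_2^2}\ge4C_1|h|^2 . \]
Thus $S_i(\omega+\mu h)\ge4C_1|h|^2\mu$.

The vector $h$ depends on $\omega$, so we pass to a net.
By Sudakov's inequality, $\K$ has an $\eta$-net whose size is bounded in terms of $c$, $L$, and $\eta$.
Let
\[ \Gamma(\omega)=\sup\{\ip{k_1-k_2}\omega:\ k_1,k_2\in\K,\ |k_1-k_2|\le\eta\}. \]
This function is $\eta$-Lipschitz and has mean at most $CL$.
For a small constant $\eta=\eta(c,L)$, concentration gives
\[ P\big(\{\Gamma>h_0^2\mu/16\}^+\big)\le\pi_* . \]
Suppose $\Gamma\le h_0^2\mu/16$, and let $h'$ be the net point nearest $h$.
Recall that $\ip h\omega=0$.
For small $\eta$ we get $|h'|\ge h_0/2$ and
\begin{equation}\label{eq:Eh}
 S_i(\omega+\mu h')\ge3C_1|h'|^2\mu,\qquad\ip{h'}\omega\le|h'|^2\mu/4 .
\end{equation}

Now fix such a net point $h'$, and let $E$ be the event (\ref{eq:Eh}).
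On $E^+$ the same inequalities hold with $2C_1$ and $1/2$ in place of $3C_1$ and $1/4$.
The Cameron--Martin formula and (\ref{eq:deep}) give
\begin{align*}
 P(E^+)&=\E\big[e^{\mu\ip{h'}\omega-\mu^2|h'|^2/2};\ E^++\mu h'\big]\\
 &\le e^{\mu^2|h'|^2}P\big(S_i\ge2C_1|h'|^2\mu\big)\le e^{-\mu^2h_0^2/4}\pi_i .
\end{align*}
Take the union over the net and over $j$.
\end{IEEEproof}

We also need a pathwise expansion.
For fixed $t$, let $\varrho(s)$ be the maximum of $\eps|\omega(t+s')-\omega(t)|$ over $s'$ between $0$ and $s$.

\begin{lemma}\label{le:expand}
Let $y(t)=0$ and $|x(t)-\bar x(t)|\le C_0r$.
Put $m_t=r+|\dot y(t)|+|a(t)|$.
If $t+s\in[0,T]$, $|s|\le1$, and $\varrho(s)\le1$, then
\begin{multline}\label{eq:expand}
 \dot y(t+s)=\dot y(t)+a(t)s+O\big(|s|\varrho(s)+s^2m_t\big)\\
 +\eps\nabla g(p(t))\cdot\big(\omega_v(t+s)-\omega_v(t)\big).
\end{multline}
\end{lemma}
\begin{IEEEproof}
We have $\dd\dot y=a\,\dd t+\eps\nabla g(p)\cdot\dd\omega_v$.
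By Gronwall's inequality, $e=x-\bar x$ changes by $O(r|s|+\varrho(s))$ on the interval, so $v$ stays bounded.
Integration by parts then freezes $\nabla g(p)$ with error $O(|s|\varrho(s))$.

Write $a=\bar y''(t)+\tilde a(t,e)$.
For bounded $e$, the function $\tilde a$ is Lipschitz in $e$ and $|\partial_t\tilde a|\le C|e|$.
So $\tilde a$ changes by $O(r|s|+\varrho(s))$.
At time $t$ we have $|\bar y|+|\bar y'|+|\bar y''|\le Cm_t$.
By Assumption \ref{as:plan} and Gronwall's inequality, $\bar y''$ changes by $O(|s|m_t)$.
Integrating gives (\ref{eq:expand}).
\end{IEEEproof}

Call a re-entry at time $t$ \emph{braking} if
\begin{equation}\label{eq:braking}
 |x-\bar x|\le C_0r,\qquad a\le-\kappa r,\qquad|\dot y|\le|a|
\end{equation}
at that time.
This depends only on $t$ and $x(t)$.

\begin{proposition}\label{pr:shape}
There is $\kappa>0$ such that, for every sufficiently small constant $\tau\le\ell$, there are events $B_i$ with $\sum_i\E[1+Z_i;B_i]$ negligible and the following properties for $\omega\notin B_i$.

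(a) Any two times with $y\ge0$ in the cells $I_j$, $|j-i|\le2\mu^3$, differ by less than $\tau/2$.

(b) A re-entry $t\in I_i$ is braking if $|\dot y(t)|\le\eps$, or if $y$ has another zero in $(t,t+\tau/2]$.
\end{proposition}
\begin{IEEEproof}
Take $L=C/\tau^2$ with $C$ large.
Let $B_i$ be the union, over $|j-i|\le2\mu^3$, of
\[ E_j\ \cup\ \{\|\omega\|_j>\Lambda\mu\}\ \cup\ \{S_j\ge\mu/c^2\}. \]
By Lemma \ref{le:improv}, (\ref{eq:Lambda}), and (\ref{eq:deep}), $\sum_iP(B_i^+)$ is negligible.
By Lemma \ref{le:count} and (\ref{eq:Lambda}), so is $\sum_i\E[1+Z_i;B_i]$.

Let $\omega\notin B_i$.
Then $y\le1/c$ on the cells in (a).
In the rest of this proof, no constant depends on $\tau$.

\emph{Step 1: independent sensitivities.}
If $s<t$ and $|y(s)|,|y(t)|\le1/c$, we claim that
\begin{equation}\label{eq:indep}
 |\alpha_1n_s+\alpha_2n_t|\ge\min\{t-s,1\}\,(|\alpha_1|+|\alpha_2|)/C .
\end{equation}
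Let $\delta_0$ be a small constant.
If $t-s\le\delta_0$, Lemma \ref{le:coord} gives $k$ with $|k|\le C$, $Dp(s)[k]=0$, and $Dv(s)[k]=\eps\nabla g(p(t))$.
Then $\ip{n_s}k=0$ and
\[ \ip{n_t}k=(t-s)+O\big((t-s)^{3/2}\big). \]
If $t-s>\delta_0$, let $k$ be the disturbance $G_v^\top(G_vG_v^\top)^{-1}\nabla g(p(t))$ on $[t-\delta_0,t]$.
Then $\ip{n_s}k=0$ and $\ip{n_t}k=\delta_0^2/2+O(\delta_0^3)$.
In both cases, pairing with $k$ gives the required bound on $|\alpha_2|$.
The bound on $|\alpha_1|$ follows from $|n_s|\ge1/C$ and $|n_t|\le C$.

\emph{Step 2: no two separated near-collisions.}
We claim that for some $\kappa>0$, no two times $s,t$ in the cells in (a) satisfy
\begin{equation}\label{eq:two}
 |t-s|\ge\tau/2,\qquad y(s),\,y(t)\ge-2\kappa\tau^2r .
\end{equation}
Suppose they do.
The span of $n_s$ and $n_t$ is two-dimensional, so it contains a unit vector $k$ with $\ip k\omega=0$.
By (\ref{eq:indep}), the coefficients of $k$ are at most $C/\tau$.
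Since $\ip kk=1$, after a change of sign one of $\ip{n_s}k$, $\ip{n_t}k$ is at least $\tau/C$.
If $2\kappa\le\kappa_1/C^2$, then $\omega$ is improvable at the corresponding cell, a contradiction.
This proves the claim, and with it (a).

\emph{Step 3: the noise is quiet near a zero.}
Let $t\in I_i$ be a zero.
We claim that $\varrho(s)\le C_3\tau^2r$ whenever $|s|\le\tau$ and $t+s\in[0,T]$, for a large constant $C_3$.
Otherwise some functional
\[ \ip e\omega=\theta\cdot\big(\omega(t+s)-\omega(t)\big),\qquad|\theta|=1,\ |s|\le\tau, \]
exceeds $C_3\tau^2\mu$.
Here $e\in C\K_i$.
As a path, $e$ vanishes before $t-\tau$, has size $O(\tau)$, and has no $p$ component.
Hence $|\ip{n_t}e|\le C\tau^2$.
Put
\[ k=n_t-\frac{\ip{n_t}\omega}{\ip e\omega}\,e . \]
Then $\ip k\omega=0$.
As $|\ip{n_t}\omega|\le C\mu$, we have $k\in C\tau^{-2}\K_i$ and
\[ \ip{n_t}k\ge|n_t|^2-C/C_3\ge1/C . \]
So $1/C\le|k|\le C\tau^{-2}$, and $k/|k|$ satisfies (\ref{eq:improv}), a contradiction.

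\emph{Step 4: proof of (b).}
Write $\dot y$ and $a$ for the values at $t$.
By Step 3 and Lemma \ref{le:expand}, for $|s|\le\tau$,
\[ y(t+s)=\dot ys+as^2/2+O(\tau^2|s|m_t). \]
Let $s_1=0$ if $|\dot y|\le\eps$, and otherwise let $t+s_1$ be the other zero.
Since $\eps\le\tau^2r$ for large $\mu$, in both cases
\begin{equation}\label{eq:s1}
 \dot y=-as_1/2+O(\tau^2m_t).
\end{equation}
In particular, $m_t\le C(r+|a|)$.
Choose $s=\pm\tau$ with $t+s\in[0,T]$.
Step 2 gives $y(t+s)<-2\kappa\tau^2r$, and so
\[ \frac{s(s-s_1)}{2\tau^2}\,a\le-2\kappa r+C\tau(r+|a|). \]
The coefficient of $a$ lies in $[1/4,3/4]$.
If $C\tau\le\min\{\kappa,1/8\}$, this forces $a\le-\kappa r$.
Then (\ref{eq:s1}) gives $|\dot y|\le|a|$ for small $\tau$.
\end{IEEEproof}

\subsection{Quick Returns}

\begin{lemma}\label{le:return}
Let $\tau$ be a sufficiently small constant.
Let $t$ be a stopping time at which a braking re-entry occurs, and let $\nu$ be as in (\ref{eq:nu}).
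Let $P_t$ be the conditional probability, given the past, of another zero in $(t,t+\tau/2]\cap[0,T]$.
Then $\nu\ge\mu|\dot y(t)|/(C\eps)$, and
\begin{align}
 P_t&\le Ce^{-\nu/C}+C\mu^{-9},\label{eq:ret1}\\
 |P_t-\psi(\nu)|&\le C\mu^{-1}\nu^{-1/2}e^{-\nu}+C\mu^{-9}\nonumber\\
 &\qquad+Ce^{-(\nu+(T-t)\mu^2)/C}.\label{eq:ret2}
\end{align}
\end{lemma}
\begin{IEEEproof}
Write $\dot y$, $a$, $\sigma$ for the values at $t$.
Use the time unit $\theta=\eps^2\sigma^2/a^2\le C\mu^{-2}$ and the speed unit $v_0=|a|\theta$.
Then $\nu=|\dot y|/v_0$, and its lower bound follows from $|a|\ge\kappa r$.

Condition on the past, and let
\[ M=\sup_s\big(\varrho(s)-|a|s/8\big)/v_0,\qquad0\le s\le\min\{\tau,T-t\}. \]
Concentration gives $P(\varrho(s)>u)\le C\exp(-u^2/(C\eps^2s))$.
Summing over dyadic ranges of $s$ gives $P(M>u)\le Ce^{-u/C}$.
Also $\varrho\le1$ on this range except with probability $Ce^{-\mu^2/C}$, and we discard that event.

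Since $m_t\le(2+1/\kappa)|a|$, for small $\tau$ Lemma \ref{le:expand} yields
\begin{align*}
 \dot y(t+s)&\le-|\dot y|-\tfrac34|a|s+2\varrho(s)\\
 &\le-|\dot y|-\tfrac12|a|s+2Mv_0 .
\end{align*}
After integration, a zero at $t+s$ forces
\begin{equation}\label{eq:force}
 2M\ge\nu+s/(4\theta).
\end{equation}
This proves (\ref{eq:ret1}).

For (\ref{eq:ret2}), continue $w$ beyond $T$.
Define $\tilde y(0)=0$ and
\[ \tilde y'(s)=\dot y+as+\eps\nabla g(p(t))\cdot G_v(t)\big(w(t+s)-w(t)\big). \]
In the units $\theta$ and $v_0$, the process $-\tilde y$ is the one in (\ref{eq:psi}).
It satisfies (\ref{eq:force}) for all $s>0$, with a variable $\tilde M$ that has the same tail bound as $M$.

Let $u=C\log\mu$.
Except with probability $C\mu^{-9}$, we have $M,\tilde M\le u$, and for $s\le\min\{8u\theta,T-t\}$,
\[ |\dot y(t+s)-\tilde y'(s)|\le Cu^2\theta v_0\le v_0/\mu . \]
Indeed, the remainder in (\ref{eq:expand}) has this size.
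Freezing $G_v$ contributes a Gaussian martingale with variance $O(\eps^2(u\theta)^3)$, and $\eps\sqrt\theta=v_0/\sigma$.

On this event all relevant returns occur by time $8u\theta\le\tau/2$.
Until then, $y(t+s)$ lies between $\tilde y(s)\mp v_0s/\mu$, which are the model paths with parameters $\nu\pm1/\mu$.
If $y$ returns, the upper path reaches $[0,\infty)$.
If the lower path returns before the horizon ends, so does $y$.
By (\ref{eq:force}), the lower path has a zero after the horizon with probability at most $Ce^{-(\nu+(T-t)\mu^2)/C}$.
Finally, $|\psi'(\nu)|=\sqrt{3/(\pi\nu)}\,e^{-3\nu}$ gives
\[ \psi\big((\nu-1/\mu)^+\big)-\psi(\nu+1/\mu)\le C\mu^{-1}\nu^{-1/2}e^{-\nu}, \]
as one checks separately for $\nu\ge2/\mu$ and $\nu<2/\mu$.
\end{IEEEproof}

Fix $\tau=\tau(c)$ small enough for Proposition \ref{pr:shape} and Lemma \ref{le:return}.

\subsection{Proofs of the Main Results}

\noindent\textbf{Theorems \ref{th:main} and \ref{th:second}}
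\begin{IEEEproof}
Let $X_i$ be the indicator of $A_i\setminus A_{i-1}$, where cells before the first are taken to be empty.
Put $X=\sum_iX_i$ and $\lambda=\E X$.
Then $F=P(X\ge1)$.
Let $R$ be the number of re-entries followed by another zero within time $\tau/2$.

\emph{Step 1: $\lambda$ equals $\Fh-\E R$ up to a negligible error.}
Suppose $A_i$ occurs and $\omega\notin B_i$.
By Proposition \ref{pr:shape}(a), the nearby times with $y\ge0$ form an isolated cluster of diameter less than $\tau/2$.
If the cluster consists of $j$ intervals, it contributes $j$ to $N$, $j-1$ to $R$, and $1$ to $X$.
All contributions outside such clusters lie in cells with $\omega\in B_i$.
Therefore
\[ |N-R-X|\le\sum\nolimits_i(2+Z_i)\Ind_{B_i}, \]
which has negligible mean.
Also $\Ind_{A_i}\le X_i+X_{i-1}+\Ind_{B_i}$.
Hence $\Pi\le3\lambda$, and then $\Pi\le C\Fh$.
So negligible quantities are $O(e^{-\mu^2/C})$ relative to both $\lambda$ and $\Fh$.

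\emph{Step 2: the size of $\E R$.}
By (\ref{eq:rice}), $\Fh-\Fh_2$ is the expected sum of $\psi(\nu)$ over re-entries with $|\dot y|\le\eps$.
By Proposition \ref{pr:shape}(b), we may restrict both this sum and $R$ to braking re-entries, with negligible error.
Successive zeros are stopping times, so the restricted $R$ has mean $\E\sum P_t$.

Braking re-entries with $|\dot y|>\eps$ have $\nu\ge\mu/C$.
By (\ref{eq:ret1}) they contribute $O(\mu^{-9}\Fh)$, as do the terms $C\mu^{-9}$ in Lemma \ref{le:return}.
Zeros $t\in I_i$ with $\|\omega\|_i>\Lambda\mu$ contribute negligibly by (\ref{eq:Lambda}).

For the remaining re-entries use Lemma \ref{le:slow}.
The bounds in Lemma \ref{le:return} decrease in $\nu$, so we may replace $\nu$ by $\mu s/(C\eps)$, where $s=|\dot y|$.
Each integral against $s\,\dd s$ then produces a factor $C(\eps/\mu)^2$.
From (\ref{eq:ret1}) and $\int K\le2\Fh$ we get $\E R\le C\mu^{-2}\Fh$.
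The first and last terms of (\ref{eq:ret2}) contribute at most
\[ C\mu^{-3}\!\int_0^T\!K\,\dd t+C\mu^{-1}F\!\int_0^T\!e^{-(T-t)\mu^2/C}\dd t\le C\mu^{-3}\Fh . \]
So $\E R=\Fh-\Fh_2+O(\mu^{-3}\Fh)$.
With Step 1,
\begin{equation}\label{eq:lambda}
 \lambda=\Fh\big(1+O(\mu^{-2})\big)=\Fh_2\big(1+O(\mu^{-3})\big).
\end{equation}

\emph{Step 3: Poisson approximation.}
Define $S_i'$ like $S_i$, but for the solution restarted from the nominal state at time $t_{i-\lceil\mu^3\rceil}$ and driven by the same noise.
If there is no such time, put $S_i'=S_i$.
Define $A_i'$, $X_i'$, $X'$, and $\lambda'$ accordingly.
By Assumption \ref{as:stab} and Lemma \ref{le:smooth}, $|S_i-S_i'|\le e^{-\mu^3/C}$ when $\|\omega\|_i\le\Lambda\mu$.
By (\ref{eq:level}), (\ref{eq:Lambda}), and (\ref{eq:size}),
\begin{equation}\label{eq:trunc}
 \sum\nolimits_iP(A_i\triangle A_i')\le Ce^{-\mu^2}F .
\end{equation}

Each $X_i'$ is independent of $\{X_j':|j-i|>2\mu^3\}$.
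For such indicators, the Chen--Stein bound \cite[Theorem 1]{agg} states that
\[ |P(X'=0)-e^{-\lambda'}|\le(b_1+b_2)\,\frac{1-e^{-\lambda'}}{\lambda'}. \]
Here $b_1$ is the sum of $\E X_i'\,\E X_j'$ over $|j-i|\le2\mu^3$, and $b_2$ is the sum of $\E X_i'X_j'$ over $0<|j-i|\le2\mu^3$.

The sum $b_1$ is negligible by (\ref{eq:size}) and (\ref{eq:trunc}).
If $X_i=X_j=1$ with $0<|j-i|\le2\mu^3$, then $|j-i|\ge2$.
There are then two collision times at least $\ell$ apart, so $\omega\in B_i$.
With (\ref{eq:trunc}), this makes $b_2$ negligible.
Using (\ref{eq:trunc}) again to remove the primes,
\begin{equation}\label{eq:poisson}
 F=(1-e^{-\lambda})\big(1+O(e^{-\mu^2/C})\big).
\end{equation}
The function $\log(1-e^{-\lambda})$ is $1$-Lipschitz in $\log\lambda$.
Both theorems now follow from (\ref{eq:lambda}).
\end{IEEEproof}

\medskip\noindent\textbf{Corollaries \ref{co:ratio} and \ref{co:plan}}
\begin{IEEEproof}
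The bounds (\ref{eq:size}) hold for every $\mu$ and $T$.
For small $F$ they give $\mu^2\ge\log(1/F)/C$.
So $\mu$ is large and $T\le F^{-c}\le e^{C\mu^2}$.
Theorem \ref{th:main}, applied with a larger $c$, gives $\Fh\le(1+C\mu^{-2}+CF)F$.
With Proposition \ref{pr:rice}, this proves (\ref{eq:ratio}).
For Corollary \ref{co:plan}, a plan with $\Fh\le\Delta$ has $F\le\Delta$.
By (\ref{eq:ratio}), each competing plan has $\Fh\le\Delta$.
\end{IEEEproof}

\medskip\noindent\textbf{Theorem \ref{th:compute}(a)}
\begin{IEEEproof}
The linearized system satisfies our assumptions with a larger $c$ and the same $\bar x$, $r$, and $\eps$.
Drive it with the same $\omega$.
By Lemma \ref{le:smooth}, $|S_i-S_i^{\rm lin}|\le C\eps\mu^2$ when $\|\omega\|_i\le\Lambda\mu$.
By (\ref{eq:level}),
\[ P(A_i\triangle A_i^{\rm lin})\le C\eps\mu^3\pi_i+\pi_* . \]
Since $\Pi\le3\lambda$, we get $\lambda^{\rm lin}=\lambda\,(1+O(\eps\mu^3+e^{-\mu^2}))$.
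Apply (\ref{eq:lambda}) to the linearized system and (\ref{eq:poisson}) to the original one.
\end{IEEEproof}

\medskip\noindent\textbf{Theorem \ref{th:compute}(b)}
\begin{IEEEproof}
Take $C'=cC_0$.
A zero outside $\mathcal T$ requires $\|\omega\|_i>\Lambda\mu$, so those times contribute negligibly to $\Fh$.
Fix $t\in\mathcal T\cap I_i$.
Components of a disturbance that do not affect $\omega$ play no role in (\ref{eq:laplace}), so we work in $H$.

By Lemma \ref{le:coord} and weak compactness, a minimizer $h_t$ exists, and $\mu/C\le\beta\le C\mu$.
Since $y(t)<0$ on the open ball of radius $\beta$, the Lagrange condition reads $h_t=\beta e$ with $e=n_t/|n_t|\in C\K_t$.
Two minimizers therefore satisfy $|h-h'|\le C\beta\eps|h-h'|\le Cr|h-h'|$, so they coincide for small $r$.

Write $\omega=(\beta+u)e+\omega^\perp$ orthogonally, and let $\rho=\|\omega^\perp\|_t$.
By Lemma \ref{le:smooth}, $|Q[\omega^\perp,\omega^\perp]|\le Cr\rho^2$.
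A continuous quadratic form on path space is trace class on $H$ \cite{bogachev}.
For small $r$ we have $\|Q\|\le1/2$, and by (\ref{eq:tail}) the variable $e^{Cr\rho^2}(1+\rho)^{6}$ has bounded mean.
Lemma \ref{le:coord} gives a bounded direction that fixes $p(t)$ to first order and changes $\dot y(t)$ at rate $\eps$.
Hence $|m|$ and $\hat s$ are comparable to $\eps$.
Gaussian integration gives
\begin{equation}\label{eq:gauss}
 \tilde J(t)=\frac{\varphi(\beta)}{|Dy|}\,\E\Big[e^{Q[\omega^\perp,\omega^\perp]/2}\big(\hat v+\ip m{\omega^\perp}\big)^+\Big].
\end{equation}

Let $\mathcal D=\{|u|<\Lambda'\mu,\ \rho<\Lambda'\mu\}$, with $\Lambda'$ a constant so large that $\mathcal D\supset\{\|\omega\|_i\le\Lambda\mu\}$.
Crossings outside $\mathcal D$ are negligible in total, by (\ref{eq:Lambda}).
On $\mathcal D$, for small $r$, we have $\partial_uy\ge|Dy|/2$.
So for each $\omega^\perp$ with $\rho<\Lambda'\mu$, the function $y(t)$ has exactly one root $u^*$ in $\mathcal D$, and $u^*=O(\eps\rho^2)$.
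At this root, Taylor's formula and Lemma \ref{le:smooth} give
\begin{align*}
 -\beta u^*-(u^*)^2/2&=Q[\omega^\perp,\omega^\perp]/2+O(\eps\rho^3),\\
 \dot y(t)&=\hat v+\ip m{\omega^\perp}+O(\eps^2\rho^2),\\
 \partial_uy&=|Dy|\,(1+O(\eps\rho)).
\end{align*}
The left side of the first line is also $O(r\rho^2)$.

The measure $q\,\dd v\,\dd S\,P(\dd\omega')$ in (\ref{eq:rice}) is the limit, as $\eta\to0$, of $(2\eta)^{-1}\Ind\{|y(t)|<\eta\}P(\dd\omega)$, tested on bounded continuous functions with bounded support.
We may thus compute it on $\mathcal D$ in the coordinates $(u,\omega^\perp)$.
The exit rate on $\mathcal D$ equals
\[ \E\big[\varphi(\beta+u^*)\,\dot y(t)^+/\partial_uy;\ \rho<\Lambda'\mu\big]. \]
By the three expansions and (\ref{eq:tail}), it differs from (\ref{eq:gauss}) by at most
\[ C\big(\eps+e^{-\mu^2/C}\big)\,\varphi(\beta)\,(|\hat v|+\eps)/\eps . \]
The same computation with $|\dot y|$ in place of $\dot y^+$ shows that $K(t)\ge\varphi(\beta)(|\hat v|+\eps)/(C\eps)$.
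Integrating over $\mathcal T$ and using $\int K\le2\Fh$ gives
\[ \tilde F=\Fh\big(1+O(\eps+e^{-\mu^2/C})\big). \]
Theorem \ref{th:main} completes the proof.
\end{IEEEproof}

\end{document}
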